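\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{observation}{Observation}[section]

\title{\textsc{On the computation of EFX allocations for size monotonic valuations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding an EFX allocation of $m$ goods among $n$ agents when a designated agent has an arbitrary set monotonic valuation and the others have size monotonic valuations. Its difficulty is governed by the remainder $r=m \bmod n$. The case $r=0$ is trivial. If $r\geq 2$, a strategy-proof mechanism finds an EFX allocation with $m^{O(n/r)}$ value queries. If $r=1$, then $2^{\Omega(m/n)}$ queries are needed, even when the valuations are also identical and submodular. Thus, for every fixed $n\geq2$, polynomially many queries suffice exactly when $m\not\equiv 1 \pmod n$. The number of solutions behaves in the same way. For fixed $n$, an inverse polynomial fraction of all allocations is EFX if $r\neq 1$, whereas there may be only $n!$ EFX allocations if $r=1$.
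\end{abstract}

\section{Introduction}

Suppose that $m$ indivisible goods are to be shared by $n$ agents, and that we can learn the agents' preferences only by asking for the values of particular bundles. We seek an allocation that is envy-free up to any good (EFX) in the sense of \citet{caragiannis}: each agent likes her own bundle at least as much as any other bundle with any one good deleted.

A valuation is \emph{set monotonic} if no bundle is worth less than one of its subsets. It is \emph{size monotonic} if no bundle is worth less than a bundle with fewer goods; the strict version is also called \emph{leveled}. Under set monotonicity, EFX allocations exist for two agents and for identical agents \citep{plaut}, but they can fail to exist for every $n\geq3$ \citep{akrami}.

Size monotonicity restores existence. Write $m=n\ell+r$ with $0\leq r<n$. Let the first $n-r$ agents in turn take their favourite $\ell$ remaining goods, and give $\ell+1$ goods to each of the others. \citet{cc} show that this serial dictatorship is EFX for leveled valuations. \citet{kumar} show that the first agent may have any set monotonic valuation. By a longer argument they allow two such agents (see also \citealp{akrami}, for $n=3$).

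These constructions ask an agent for her best bundle of a given size. That is easy for additive valuations, and more generally for the weakly well-layered valuations of \citet{goldberg}. In general it takes exponentially many queries, because size monotonicity says nothing about bundles of equal size. The cost may seem unavoidable: the two-agent valuations with which \citet{plaut} prove an exponential query lower bound for EFX are themselves size monotonic.

Those hard instances, however, have an odd number of goods. The remainder $r$ also appears throughout the hypotheses of \citet{kumar}. This suggests the question that we answer here: \emph{for which remainders can an EFX allocation be found efficiently?}

\subsection{Contribution of the Paper}

Suppose that agent 1 has a set monotonic valuation and that all other agents have size monotonic valuations. We show that, for every fixed $n$, exactly one remainder is hard, namely $r=1$.

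For $r\geq2$, we give a deterministic strategy-proof mechanism that finds an EFX allocation in time $m^{O(n/r)}$ (Theorem~\ref{easy}). This is polynomial when $n$ is fixed. It is polynomial in both $n$ and $m$ when $r$ is at least a fixed fraction of $n$. Moreover, if the goods are placed on a line in any order, every bundle consists of $O(n/r)$ intervals.

The idea is visible when $n=3$ and $r=2$. Put the goods on a circle, and let agent 1 take her favourite set of $\ell$ goods \emph{among those that form at most four arcs}. Close up the gaps that she leaves, and rotate a diameter of the resulting circle until each half contains at most two of the closed gaps. Give the halves to agents 2 and 3. Each half forms at most three arcs of the original circle, and so at most four after a good is deleted. Agent 1 could have chosen any such set, so the allocation is EFX. With more choosers, the cuts made by the later ones threaten the earlier ones. We control this by making each agent take over an exact share of the earlier cuts.

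For $r=1$, every algorithm needs $2^{\Omega(m/n)}$ queries, and the problem is PLS-hard for every fixed $n$ (Theorem~\ref{hard}). Both statements hold for identical valuations that are submodular and size monotonic. The two-agent case goes back to \citet{plaut} and \citet{goldberg}, and we use their results on local search. The obvious way to add agents, by supplying a very valuable good for each of them, destroys size monotonicity. We instead rank bundles of equal size so that $n-2$ prescribed bundles appear in every EFX allocation.

The same dichotomy holds for the number of EFX allocations, a quantity studied in other settings by \citet{suksompong} and \citet{neoh}. If $r\neq1$, at least $n^m/m^{22n^2}$ of the $n^m$ allocations are EFX. If $r=1$, there may be a single EFX partition (Corollary~\ref{dichotomy}). Finally, the positive result does not extend to two arbitrary agents. With two such agents and one size monotonic agent, exponentially many queries are needed whatever the remainder (Theorem~\ref{two}).

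We know of no earlier polynomial query bound for general size monotonic valuations when $n$ is fixed and does not divide $m$. Some of our tools have precedents. Optimizing exactly over a restricted range in order to preserve incentives is familiar from \citet{nisan}. \citet{oh} place goods on a line to save queries for the weaker notion EF1. Our Lemma~\ref{split} is in the spirit of necklace splitting \citep{alon}, and its proof patches two solutions along an alternating trail, as is done for budgeted matchings by \citet{berger}.

\section{Model}

The agents are $N=\{1,\ldots,n\}$ and the goods form a set $E$ with $|E|=m>n\geq2$. Throughout, $\ell=\lfloor m/n\rfloor$ and $r=m-n\ell$. We write $S-x$ for $S\setminus\{x\}$ and $S+x$ for $S\cup\{x\}$.

A valuation $v:2^E\to\mathbb R$ is \emph{set monotonic} if $S\subseteq T$ implies $v(S)\leq v(T)$. It is \emph{size monotonic} if $|S|<|T|$ implies $v(S)\leq v(T)$, and \emph{strictly} so if this inequality is always strict. It is \emph{submodular} if $v(S+x)+v(S+y)\geq v(S)+v(S+x+y)$ for all $S$ and all distinct $x,y\notin S$. An \emph{allocation} $X_N=(X_1,\ldots,X_n)$ is an ordered partition of $E$ into possibly empty bundles. It is \emph{balanced} if the sizes of its bundles differ by at most one.

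\begin{definition}
An allocation $X_N$ is \emph{EFX} at a profile $v_N=(v_1,\ldots,v_n)$ if $v_i(X_i)\geq v_i(X_j-x)$ for all distinct $i,j\in N$ and all $x\in X_j$.
\end{definition}

\begin{definition}
A profile is \emph{admissible} if $v_1$ is set monotonic and $v_2,\ldots,v_n$ are size monotonic.
\end{definition}

Every admissible profile has an EFX allocation \citep[Theorem 3.2]{kumar}.

\begin{observation}\label{balanced}
If $X_N$ is EFX and $v_i$ is strictly size monotonic, then $|X_j|\leq|X_i|+1$ for all $j$. In particular, if all valuations are strictly size monotonic, every EFX allocation is balanced.
\end{observation}

Indeed, a larger bundle would still have more goods than $X_i$ after a deletion.

A \emph{query} names an agent $i$ and a set $S$, and returns $v_i(S)$. Making a query and comparing two values each take one step. A randomized algorithm must succeed with probability at least $2/3$ on every instance. A mechanism maps reported profiles to allocations. It is \emph{strategy-proof} if no agent can ever obtain a better bundle by misreporting. Given a linear order on $E$, an \emph{interval} is a set of consecutive goods.

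\section{Results}

Our lower bounds rest on a known hard problem.

\begin{definition}
Let $W$ be a set of $2k+1$ elements. The \emph{odd graph} on $W$ has the $k$-element subsets of $W$ as vertices, two of them being adjacent when they are disjoint. A vertex $A$ is a \emph{local maximum} of a real function $f$ on the vertices if $f(A)\geq f(S)$ for every neighbour $S$ of $A$.
\end{definition}

\begin{theorem}[\citealp{plaut,goldberg}]\label{odd}
Finding a local maximum on the odd graph on $2k+1$ elements takes $\Omega\bigl(\frac1k\binom{2k+1}{k}\bigr)$ evaluations of $f$ for deterministic algorithms, and $2^{\Omega(k)}$ evaluations for randomized algorithms. The problem is PLS-hard when $f$ is given by a Boolean circuit.
\end{theorem}

The query bounds are in Sections 3.3 and 3.4 of \citet{plaut}, where the randomized bound is derived from \citet{dinh}. The last statement is due to \citet{goldberg}.

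Our first theorem covers every remainder other than one.

\begin{theorem}\label{easy}
Suppose $r\neq1$, and fix any linear order on $E$. There is a deterministic strategy-proof mechanism that returns a balanced EFX allocation at every admissible profile and has the following properties.
\begin{enumerate}[(i)]
\item If $r=0$, it makes $n$ queries, and every bundle is an interval.
\item If $r\geq2$, its running time and number of queries are $m^{O(n/r)}$, with an absolute constant in the exponent. Every bundle is a union of at most $21n/r$ intervals.
\end{enumerate}
\end{theorem}

Appendix~\ref{A} contains the proof. The next theorem shows that the excluded remainder is a true exception.

\begin{theorem}\label{hard}
Suppose $r=1$ and $\ell\geq2$. Consider the profiles in which all $n$ agents have the same submodular and strictly size monotonic valuation.
\begin{enumerate}[(i)]
\item Finding an EFX allocation at such profiles takes $\Omega\bigl(\frac1\ell\binom{2\ell+1}{\ell}\bigr)$ queries for deterministic algorithms, and $2^{\Omega(\ell)}$ queries for randomized algorithms.
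\item For every fixed $n$, the problem is PLS-hard when the valuation is given by a circuit.
\item For every balanced partition of $E$ into $n$ parts, there is such a profile whose EFX allocations are exactly the $n!$ assignments of these parts to the agents.
\end{enumerate}
\end{theorem}

This is proved in Appendix~\ref{B}. Together, the two theorems give the following dichotomy, which we derive in Appendix~\ref{C}.

\begin{corollary}\label{dichotomy}
Fix $n\geq2$, let $m>2n$, and fix a linear order on $E$.
\begin{enumerate}[(i)]
\item Suppose $m\not\equiv1\pmod n$. At admissible profiles, an EFX allocation can be found in time polynomial in $m$. Every admissible profile has at least $n^m/m^{22n^2}$ EFX allocations, including one in which every bundle has $O(n)$ intervals.
\item Suppose $m\equiv1\pmod n$. At admissible profiles, the deterministic and randomized query complexities of finding an EFX allocation are $2^{\Theta(m)}$. Some admissible profile has only $n!$ EFX allocations, none of which gives two consecutive goods to the same agent.
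\end{enumerate}
\end{corollary}

For example, three size monotonic agents can divide $3\ell$ or $3\ell+2$ goods in polynomial time, but need exponential time in the worst case to divide $3\ell+1$ goods.

The main theorem of \citet{kumar} allows two arbitrary agents, and is stated in terms of the remainder of $m-1$ modulo $n-1$. That remainder is a second source of hardness, and for three agents no easy case is left.

\begin{theorem}\label{two}
Fix $n\geq3$. Consider the profiles in which $v_1,v_2$ are set monotonic and $v_3,\ldots,v_n$ are size monotonic. Finding an EFX allocation takes $2^{\Omega(m)}$ queries, even for randomized algorithms, in each of the following cases:
\begin{enumerate}[(i)]
\item $m-1\equiv1\pmod{n-1}$;
\item $n=3$, with no condition on $m$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{D}.

\section{Discussions}

Theorem~\ref{easy} uses size monotonicity only near the size $\ell$. Following \citet{kumar}, call $v$ \emph{$\langle a,b\rangle$-size monotonic} if $v(S)\leq v(T)$ whenever $a\leq|S|<|T|\leq b$. Appendix~\ref{A} proves the following stronger statement. For $r\neq1$, its hypotheses are those of their Theorem 3.2, with the agents suitably numbered.

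\begin{theorem}\label{relaxed}
Suppose $r\neq1$. The mechanism of Theorem~\ref{easy} returns an EFX allocation whenever all valuations are set monotonic, $v_i$ is $\langle\ell-1,\ell\rangle$-size monotonic for $2\leq i\leq n-r$, and $v_i$ is $\langle\ell,\ell+1\rangle$-size monotonic for $i>n-r$.
\end{theorem}

Our bound is also useful when $n$ is not fixed. The unrestricted serial dictatorship takes time $m^{O(\ell)}$, and $\min\{\ell,n/r\}\leq\sqrt{m/r}$. Hence, for $r\geq2$ and any number of agents, the faster of the two mechanisms takes time $m^{O(\sqrt{m/r})}$, which is subexponential in $m$.

We leave two questions open. First, our dichotomy is for fixed $n$. We do not know whether the exponent must grow with $n/r$, or whether a single polynomial in $m$ suffices for all $n$ and all $r\geq2$. Second, with two arbitrary agents and $n\geq4$, we have proved hardness only when $m\equiv1\pmod n$ or $m-1\equiv1\pmod{n-1}$. We do not know whether the other cases are easy.

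\appendix
\section{Appendix}

\subsection{Proof of Theorems \ref{easy} and \ref{relaxed}}\label{A}

Every admissible profile satisfies the hypotheses of Theorem~\ref{relaxed}, so we work under those hypotheses.

If $r=0$, cut $E$ into $n$ intervals of $\ell$ goods. Agent 1 takes her favourite, and the others receive the remaining intervals in order. This is strategy-proof. Agent 1 envies nobody, and the EFX inequalities of the others follow from $\langle\ell-1,\ell\rangle$-size monotonicity. From now on, $r\geq2$.

Place the goods at distinct points of a circle, in the given order. A \emph{region} is a finite union of clockwise half-open arcs whose endpoints are not goods. Let $w(R)$ be the number of goods in a region $R$. The maximal arcs of a region other than the whole circle are its \emph{components}. Each component $[a,b)$ has a \emph{left end} $a$ and a \emph{right end} $b$; we refer to left and right as the two \emph{sides}. The whole circle has no ends.

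Let $A\subseteq R$ be regions. Every end of $R$ is an end of exactly one of $A$ and $R\setminus A$, on the same side. An end of $A$ or of $R\setminus A$ that is not an end of $R$ is called \emph{new}. A new end is interior to $R$, and is an end of both $A$ and $R\setminus A$, on opposite sides.

\begin{lemma}\label{split}
Let $0<\alpha<1$. Let the ends of a region $R$ be partitioned into classes, each containing ends of one side only. There is a region $A\subseteq R$ such that
\begin{enumerate}[(a)]
\item $w(A)=\lfloor\alpha w(R)\rfloor$;
\item for each class $K$, the number of ends of $A$ in $K$ is $\lfloor\alpha|K|\rfloor$ or $\lceil\alpha|K|\rceil$;
\item $A$ has at most two new ends.
\end{enumerate}
For rational $\alpha$, such a region can be found in polynomial time.
\end{lemma}

\begin{proof}
Put $t=\lfloor\alpha w(R)\rfloor$. If $R$ is the whole circle, take an arc containing $t$ goods. Otherwise, form a multigraph whose vertices are the classes. Each component $I$ of $R$ is an edge of weight $w(I)$, joining the classes of its two ends. This multigraph is bipartite, and the degree of a class $K$ is $|K|$.

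Call a set of edges \emph{fair} if its degree at every class $K$ lies between $\lfloor\alpha|K|\rfloor$ and $\lceil\alpha|K|\rceil$. These constraints, with each edge variable in $[0,1]$, define a polytope that contains the constant vector $\alpha$. The incidence matrix of a bipartite multigraph is totally unimodular, so the polytope has integral vertices \citep{hoffman}. Minimizing and maximizing the weight gives fair sets $M,M'$ with $w(M)\leq\alpha w(R)\leq w(M')$. Hence $w(M)\leq t\leq w(M')$.

At each vertex, pair edges of $M\setminus M'$ with edges of $M'\setminus M$ until one kind runs out. The pairings decompose $M\triangle M'$ into open and closed alternating trails. Pass from $M$ to $M'$ by switching these trails one at a time. At any vertex, paired edges cancel and all unpaired edges are of the same kind. Each degree therefore stays between its values in $M$ and $M'$, and every intermediate set is fair. If one of these sets, including $M$ and $M'$, has weight $t$, the union of its arcs is the required region.

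Otherwise there are a fair set $M_0$ and a trail $I_1,\ldots,I_q$, alternately in and out of $M_0$, such that $w(M_0)<t$ and switching the trail gives a weight above $t$. Traverse the arcs $I_1,\ldots,I_q$ in order, each from the end where the trail enters it to the end where the trail leaves it. Fix an interior point $\sigma$ of $I_1$ that precedes all goods in this traversal. Let $\tau$ be a later point that is neither a good nor an end. Obtain $A(\tau)$ from the union of the arcs of $M_0$ by reversing membership on the portion traversed between $\sigma$ and $\tau$.

As $\tau$ advances, $w(A(\tau))$ moves in steps of one from below $t$ to above $t$. Choose $\tau$ with $w(A(\tau))=t$. The only new ends are $\sigma$ and $\tau$. At each passage from $I_j$ to $I_{j+1}$ before $\tau$, one end is lost and another end of the same class is gained. No other end of $R$ is affected. Thus $A(\tau)$ has as many ends in each class as $M_0$ does.
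\end{proof}

We now define the mechanism and verify its properties.

\medskip\noindent\textbf{Step 1: the menus.}
Put
\[
k=\lfloor r/2\rfloor,\qquad P=\lceil (n-r)/k\rceil,\qquad c=7(P+1).
\]
Since $k\geq r/3$, we have $P\leq3n/r-2$, and so
\begin{equation}\label{cbound}
c\leq 21n/r-7.
\end{equation}
Agents $1,\ldots,n-r$ are served in this order, in $P$ phases. The first phase serves at most $k$ agents, and each later phase serves exactly $k$. After phase $s$, the number of agents in $N$ who have not been served is
\[
p_s=r+(P-s)k.
\]

We maintain a remaining region, initially the whole circle. At the end of phase $s$, some of its ends will receive the \emph{colour} $s$. The remaining region only shrinks, so a coloured point is never interior to it. In particular, new ends are always uncoloured when they are created.

Suppose that agent $i$ is served in phase $s$, and let $R_i$ be the remaining region at her turn. Her \emph{menu} $\mathcal M_i$ consists of all regions $A\subseteq R_i$ such that
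\begin{enumerate}[(M1)]
\item $w(A)=\ell$;
\item $A$ has at most $c$ components;
\item for each colour $t<s$, exactly $7$ left ends and exactly $7$ right ends of $A$ have colour $t$.
\end{enumerate}
She receives the set $X_i$ of goods in a region $A_i\in\mathcal M_i$ chosen to maximize $v_i(X_i)$, with ties broken by a fixed rule. We then remove $A_i$ from the remaining region.

At the end of phase $s$, we delete short arcs containing no goods from the interior of the remaining region, until it has exactly $7p_s$ uncoloured ends on each side. All these ends then receive colour $s$.

\medskip\noindent\textbf{Step 2: the procedure is well defined.}
We claim that the following holds during phase $s$, when $j$ agents of this phase have been served and $p$ agents of $N$ are unserved.
\begin{enumerate}[(a)]
\item The remaining region contains $p\ell+r$ goods.
\item For each colour $t<s$, it has exactly $7p$ ends of colour $t$ on each side.
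\item It has at most $7j(P-s+2)$ uncoloured ends on each side.
\end{enumerate}
These statements are true at the start. Since $j\leq k$ and $2k\leq r$, the bound in (c) satisfies
\begin{equation}\label{budget}
7j(P-s+2)\leq7\bigl((P-s)k+2k\bigr)\leq7p_s\leq7p.
\end{equation}

Suppose that (a)--(c) hold at the turn of agent $i$. Apply Lemma~\ref{split} to $R_i$ with $\alpha=1/p$. Here the ends are classified by side and colour, and the uncoloured ends of each side form one further class. As $p>r$, the resulting region contains $\ell$ goods. It satisfies (M3) by (b). By \eqref{budget}, it has at most $7(s-1)+7+2\leq c$ left ends, so it satisfies (M2). Hence $\mathcal M_i$ is nonempty.

Removing any member of $\mathcal M_i$ preserves (a) and (b), by (M1) and (M3). Such a member has at most $c-7(s-1)=7(P-s+2)$ uncoloured ends on each side. Its removal therefore creates at most this many new ends on each side, and (c) is preserved.

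At the end of the phase, the remaining region has equally many left and right ends. By (b), it has equally many uncoloured left and right ends, and by \eqref{budget} this number is at most $7p_s$. Deleting a short interior arc adds one end on each side. The colouring can therefore be carried out, and (a)--(c) hold at the start of the next phase.

\medskip\noindent\textbf{Step 3: the last $r$ agents.}
Let $R^*$ be the remaining region after phase $P$. Call a subregion of $R^*$ \emph{ready for $p$ agents} if it contains $p(\ell+1)$ goods and has, on each side, exactly $7p$ ends of each colour $1,\ldots,P$ and at most $6$ uncoloured ends. By Step 2, $R^*$ is ready for $r$ agents.

Let $R$ be ready for $p\geq2$ agents. Apply Lemma~\ref{split}, classifying ends as before, with $\alpha=\lfloor p/2\rfloor/p\in[1/3,1/2]$. The goods and every coloured class are divided between $A$ and $R\setminus A$ exactly in the ratio $\lfloor p/2\rfloor:\lceil p/2\rceil$. On each side, each of the two parts inherits at most $\lceil\frac23\cdot6\rceil=4$ uncoloured ends and has at most two new ends. The parts are thus ready for $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$ agents, respectively.

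Repeating this, we divide $R^*$ into regions $B_{n-r+1},\ldots,B_n$, each ready for one agent. Agent $j>n-r$ receives the set $X_j$ of the $\ell+1$ goods in $B_j$. The arcs deleted in Step 1 contain no goods, so $X_N$ is a balanced allocation of $E$.

\medskip\noindent\textbf{Step 4: the allocation is EFX.}
Let $i\neq j$ and $x\in X_j$. There are three cases.

\emph{Case A: $i\leq n-r<j$.} The region $B_j$ lies in $R_i$ and has at most $7P+6=c-1$ components. Delete from its interior a short arc containing $x$ and no other good. The result contains $\ell$ goods, has at most $c$ components, and still has exactly $7$ ends of each colour on each side. It therefore belongs to $\mathcal M_i$, and so $v_i(X_i)\geq v_i(X_j-x)$.

\emph{Case B: $i,j\leq n-r$.} If $i\geq2$, the inequality follows from $\langle\ell-1,\ell\rangle$-size monotonicity. If $i=1$, then $R_1$ is the whole circle and (M3) is vacuous, so $A_j\in\mathcal M_1$. Hence $v_1(X_1)\geq v_1(X_j)\geq v_1(X_j-x)$.

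\emph{Case C: $i>n-r$.} The set $X_j-x$ is contained in a set $S$ of exactly $\ell$ goods. Set monotonicity and $\langle\ell,\ell+1\rangle$-size monotonicity give $v_i(X_j-x)\leq v_i(S)\leq v_i(X_i)$.

\medskip\noindent\textbf{Step 5: intervals, time and incentives.}
Every allocated region has at most $c$ components. Its goods form at most $c+1\leq21n/r$ intervals, by \eqref{cbound}.

Only the cyclic order of the goods and ends, together with the sides and colours, matters to the mechanism. The region $R_i$ has at most $14nP=O(m^2)$ ends. A member of $\mathcal M_i$ is described by placing at most $2c$ ends among these ends and the goods. All possibilities can be listed, tested and evaluated in time $m^{O(c)}=m^{O(n/r)}$. Step 3 takes polynomial time and makes no queries.

Finally, the menu of an agent $i\leq n-r$ depends only on the reports of earlier agents, and she receives a best member of it according to her own report. The reports of the last $r$ agents are not used. Hence the mechanism is strategy-proof. \qed

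\subsection{Proof of Theorem \ref{hard}}\label{B}

Partition $E$ into \emph{blocks} $U_1,\ldots,U_{n-2}$ of $\ell$ goods each and a set $W$ of $2\ell+1$ goods. Let $f$ be a function on the odd graph on $W$. After a fixed strictly increasing change of scale, we may assume that $f$ takes values in $[0,1)$.

Choose one good in each block as its \emph{anchor}. List the other goods of the blocks as $y_1,\ldots,y_L$, first those of $U_1$, then those of $U_2$, and so on. Let $a_t$ be the anchor of the block containing $y_t$. For $S\subseteq E$, define
\[
e_t(S)=\begin{cases}
0&\text{if $S$ contains both or neither of $a_t,y_t$},\\
1&\text{if $a_t\in S$ and $y_t\notin S$},\\
2&\text{if $y_t\in S$ and $a_t\notin S$},
\end{cases}
\qquad
\pi(S)=\sum_{t=1}^L3^{L-t}e_t(S).
\]
Comparing the penalties $\pi(S)$ amounts to comparing the vectors $(e_1(S),\ldots,e_L(S))$ lexicographically. For $|S|=\ell$, let $\gamma(S)=f(S)/2$ if $S\subseteq W$ and $\gamma(S)=1/2$ otherwise, and put
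\[
\theta(S)=\frac{3^L-1-\pi(S)+\gamma(S)}{3^L}\in[0,1).
\]
Put $\theta(S)=0$ for $|S|\neq\ell$. The common valuation is
\[
v(S)=|S|\,(2m-|S|)+\theta(S).
\]

The first term increases by at least one when a good is added, so $v$ is strictly size monotonic. In $v(S+x)+v(S+y)-v(S)-v(S+x+y)$, the first term contributes $2$ and $\theta$ contributes more than $-2$. So $v$ is submodular. Among sets of $\ell$ goods, a smaller penalty is strictly better, and ties in the penalty are decided by $\gamma$.

\begin{lemma}\label{force}
An allocation is EFX at $(v,\ldots,v)$ if and only if its bundles are, in some order, $U_1,\ldots,U_{n-2}$, $A$ and $W\setminus A$, where $A$ is a local maximum of $f$.
\end{lemma}

\begin{proof}
By Observation~\ref{balanced}, we need only consider allocations with one bundle $B$ of $\ell+1$ goods and $n-1$ \emph{small} bundles of $\ell$ goods. Such an allocation is EFX exactly when
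\begin{equation}\label{cond}
v(S)\geq v(B-x)\quad\text{for every small bundle $S$ and every $x\in B$.}
\end{equation}

Assume \eqref{cond}. We first show that $a_t$ and $y_t$ lie in the same bundle for every $t$. Otherwise, take the least $t$ for which they do not. Then $e_1,\ldots,e_{t-1}$ vanish on every bundle. Let $G=\bigcup_{u<t}\{a_u,y_u\}$. Deleting a good outside $G$ from a bundle does not change $e_1,\ldots,e_{t-1}$.

\emph{Case A: $y_t\in B$.} Then $a_t$ lies in a small bundle $S$, and $e_t(S)=1$. We have $y_t\notin G$ and $e_t(B-y_t)=0$. Thus $\pi(B-y_t)<\pi(S)$, contrary to \eqref{cond}.

\emph{Case B: $y_t$ lies in a small bundle $S$.} Then $e_t(S)=2$. The set $G$ consists of some complete blocks and at most one partial block, whose size is between $2$ and $\ell-1$. By the choice of $t$, each of these pieces is contained in $B$ or disjoint from $B$. As $\ell\geq2$, no union of these pieces has size congruent to $1$ modulo $\ell$. Hence there is a good $x\in B\setminus G$. Since $y_t\notin B$, we have $e_t(B-x)\leq1$. Thus $\pi(B-x)<\pi(S)$, again contrary to \eqref{cond}.

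Each block therefore lies within a bundle. No bundle contains two blocks, because $2\ell>\ell+1$. So exactly two bundles contain no block, and both are subsets of $W$. At least one of them, say $A$, is small. The blocks and the subsets of $W$ all have penalty zero, so the definition of $\gamma$ gives
\begin{equation}\label{top}
v(U_j)>v(S)\quad\text{for every $j$ and every $S\subseteq W$ with $|S|=\ell$.}
\end{equation}
If $B=U_j+x$, then \eqref{top} gives $v(B-x)>v(A)$, which is impossible. Hence every block is itself a bundle, and $B=W\setminus A$. The sets $B-x$ are precisely the neighbours of $A$ in the odd graph. By \eqref{cond}, $A$ is a local maximum of $f$.

Conversely, for bundles of the stated form, \eqref{cond} follows from \eqref{top} and the local maximality of $A$.
\end{proof}

A query to $v$ can be answered with at most one evaluation of $f$. If $f$ is given by a circuit with $b$ output bits, we rescale it by dividing by $2^b$. A circuit for the integer valuation $2^{b+1}3^Lv$ can then be built in polynomial time. Parts (i) and (ii) now follow from Lemma~\ref{force} and Theorem~\ref{odd}.

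For (iii), write the given partition as $U_1,\ldots,U_{n-2},A^*,B^*$ with $|B^*|=\ell+1$, and let $W=A^*\cup B^*$. The odd graph is connected, since two vertices $S$ and $S-x+y$ have the common neighbour $W\setminus(S+y)$. Let $f$ be a strictly decreasing function of the distance to $A^*$. Then $A^*$ is its only local maximum, and Lemma~\ref{force} gives the claim. \qed

\subsection{Proof of Corollary \ref{dichotomy}}\label{C}

In part (i), only the count remains to be proved. Let $\mathcal A$ be the set of allocations in which the first $n-r$ agents have $\ell$ goods and the others have $\ell+1$. Its size is the largest of the multinomial coefficients that sum to $n^m$. There are at most $(m+1)^{n-1}\leq m^{n^2}$ of these, so $|\mathcal A|\geq n^m/m^{n^2}$.

Let $\mathcal P$ consist of those allocations in $\mathcal A$ whose bundles each have at most $21n/2$ intervals in the fixed order. There are at most $m^2$ intervals, so $|\mathcal P|\leq m^{21n^2}$. The mechanism of Theorem~\ref{easy} works for every order of the goods and returns a member of $\mathcal A$. Consequently, for every permutation $\rho$ of $E$, there is an $X_N\in\mathcal P$ such that $\rho(X_N)$ is EFX.

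Let $\delta$ be the fraction of $\mathcal A$ that is EFX, and choose $\rho$ uniformly at random. For each fixed $X_N\in\mathcal P$, the allocation $\rho(X_N)$ is uniform on $\mathcal A$. The union bound gives $1\leq\delta|\mathcal P|$. Hence $\delta|\mathcal A|\geq n^m/m^{22n^2}$.

In part (ii), the lower bound on queries is Theorem~\ref{hard}(i), and $n2^m$ queries reveal the whole profile. For the last statement, number the goods along the given order, and apply Theorem~\ref{hard}(iii) to their partition into residue classes modulo $n$. \qed

\subsection{Proof of Theorem \ref{two}}\label{D}

We may assume that $m$ is large. Fix a good $z\in E$.

\medskip\noindent\textbf{Part (i).}
Write $m-1=(n-1)\ell'+1$, where $\ell'\geq2$. Given $f$ on an odd graph on $2\ell'+1$ elements, let $\theta$ be the function of Appendix~\ref{B} for $n-1$ agents and the goods $E-z$. Set $\theta(S)=0$ when $z\in S$, and let $u(S)=|S|+\theta(S)$. This valuation is strictly size monotonic, and it ranks the subsets of $E-z$ exactly as the valuation of Appendix~\ref{B} does. Agents $3,\ldots,n$ have valuation $u$. Agents 1 and 2 have valuation $u$ plus a bonus of $m+1$ on every set containing $z$.

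Consider an EFX allocation, and let $D$ be the bundle containing $z$. One of agents 1 and 2 does not hold $D$, and she prefers every set containing $z$ to her own bundle. Hence $D=\{z\}$. Another bundle has at least three goods, so Observation~\ref{balanced} shows that $D$ belongs to agent 1 or agent 2. The other $n-1$ agents all evaluate subsets of $E-z$ by $u$. By Lemma~\ref{force}, their bundles reveal a local maximum of $f$.

An EFX allocation does exist: give $\{z\}$ to agent 1 and divide $E-z$ as in Lemma~\ref{force}. Each query costs at most one evaluation of $f$, so Theorem~\ref{odd} gives the bound.

\medskip\noindent\textbf{Part (ii).}
Part (i) covers even $m$, so let $m$ be odd. Put $h=\lfloor(m-10)/6\rfloor$ and choose $H\subseteq E-z$ with $|H|=2h+1$. Then $m\geq3|H|+7$. Call the goods outside $H+z$ \emph{fillers}. Call a set \emph{rich} if it contains $z$ and at least one filler.

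Let $f$ be a function on the odd graph on $H$, with values in $[0,1)$. Extend it by zero to the other subsets of $H$, and define
\[
F(T)=f(T)-\bigl|\,4|T|-4h-1\,\bigr|\qquad(T\subseteq H).
\]
Since $-4m<F(T)<0$, the valuation
\[
u(S)=|S|+\frac{F(S\cap H)-F(\emptyset)}{4m}
\]
is strictly size monotonic and takes values in $[0,m+1)$. Agent 3 has valuation $u$. Agents 1 and 2 have valuation $u$ plus a bonus of $m+1$ on every rich set. Their valuations are set monotonic.

Consider an EFX allocation, and let $D$ be the bundle containing $z$. If $D$ is not rich, then $|D|\leq|H|+1$, and some other bundle has at least $|H|+3$ goods. This violates EFX for the holder of $D$. So $D$ is rich. If $|D|\geq3$, some deletion leaves $D$ rich, which violates EFX for an agent in $\{1,2\}$ who does not hold it. Hence $|D|=2$. By Observation~\ref{balanced}, agent 3 does not hold $D$.

The other two agents evaluate subsets of $E\setminus D$ by $u$. Their bundles $A$ and $B$ must therefore have sizes $(m-3)/2$ and $(m-1)/2$, say in this order. As $|B|>|H|$, the bundle $B$ contains a filler. Put $T=A\cap H$, so that $B\cap H=H\setminus T$. Deleting from $B$ a filler or a good of $H$, we obtain
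\begin{equation}\label{last}
F(T)\geq F(H\setminus T),\qquad F(T)\geq F\bigl((H\setminus T)-x\bigr)\quad\text{for all }x\in H\setminus T.
\end{equation}
If $|T|=h+t$ with $t\geq1$, then $F(T)=-(4t-1)$ and $F(H\setminus T)\geq-(4t-3)$. If $|T|=h-t$ with $t\geq1$, then $F(T)=-(4t+1)$ and $F((H\setminus T)-x)=-(4t-1)$. Both contradict \eqref{last}. Thus $|T|=h$, and \eqref{last} says that $T$ is a local maximum of $f$.

Conversely, every local maximum $T$ satisfies \eqref{last}. It yields an EFX allocation: give $z$ and a filler to agent 1, and complete $T$ and $H\setminus T$ with fillers to bundles of the above sizes for agents 2 and 3. Each query costs at most one evaluation of $f$, and $h=\Omega(m)$. Theorem~\ref{odd} completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Akrami et~al.(2026)]{akrami}
H.~Akrami, S.~Mackenzie, A.~Mayorov, K.~Mehlhorn, S.~Srinivas, M.~Suzuki and C.~Weidenbach. EFX need not exist. arXiv:2604.18216, 2026.

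\bibitem[Alon(1987)]{alon}
N.~Alon. Splitting necklaces. \emph{Advances in Mathematics}, 63, 1987.

\bibitem[Berger et~al.(2011)]{berger}
A.~Berger, V.~Bonifaci, F.~Grandoni and G.~Sch\"afer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. \emph{Mathematical Programming}, 128, 2011.

\bibitem[Caragiannis et~al.(2019)]{caragiannis}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah and J.~Wang. The unreasonable fairness of maximum Nash welfare. \emph{ACM Transactions on Economics and Computation}, 7(3), 2019.

\bibitem[Christodoulou and Christoforidis(2024)]{cc}
G.~Christodoulou and V.~Christoforidis. Fair and truthful allocations under leveled valuations. arXiv:2407.05891, 2024.

\bibitem[Dinh and Russell(2010)]{dinh}
H.~Dinh and A.~Russell. Quantum and randomized lower bounds for local search on vertex-transitive graphs. \emph{Quantum Information and Computation}, 10, 2010.

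\bibitem[Goldberg et~al.(2023)]{goldberg}
P.~W. Goldberg, K.~H{\o}gh and A.~Hollender. The frontier of intractability for EFX with two agents. arXiv:2301.10354, 2023.

\bibitem[Hoffman and Kruskal(1956)]{hoffman}
A.~J. Hoffman and J.~B. Kruskal. Integral boundary points of convex polyhedra. In \emph{Linear Inequalities and Related Systems}. Princeton University Press, 1956.

\bibitem[Kumar and Roy(2025)]{kumar}
U.~Kumar and S.~Roy. On the existence of EFX allocations for goods. arXiv:2507.09600, 2025.

\bibitem[Neoh and Teh(2025)]{neoh}
T.~Y. Neoh and N.~Teh. Understanding EFX allocations: counting and variants. arXiv:2504.03951, 2025.

\bibitem[Nisan and Ronen(2007)]{nisan}
N.~Nisan and A.~Ronen. Computationally feasible VCG mechanisms. \emph{Journal of Artificial Intelligence Research}, 29, 2007.

\bibitem[Oh et~al.(2021)]{oh}
H.~Oh, A.~D. Procaccia and W.~Suksompong. Fairly allocating many goods with few queries. \emph{SIAM Journal on Discrete Mathematics}, 35(2), 2021.

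\bibitem[Plaut and Roughgarden(2020)]{plaut}
B.~Plaut and T.~Roughgarden. Almost envy-freeness with general valuations. \emph{SIAM Journal on Discrete Mathematics}, 34(2), 2020. Section numbers refer to arXiv:1707.04769.

\bibitem[Suksompong(2020)]{suksompong}
W.~Suksompong. On the number of almost envy-free allocations. arXiv:2006.00178, 2020.

\end{thebibliography}

\end{document}
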